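# SET COVERING REOPTIMIZATION: A SHORT PROOF FOR BOUNDED DELETIONS AND A CORRECTION FOR THE OTHER CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Mikhailyuk stated that weighted set covering on $m$ elements can be reoptimized with ratio $2-\frac{1}{\ln m+1}$ after any number $p<m$ of elements is inserted into or removed from one set. In full strength, this statement is shown to be equivalent to $P=NP$. A short self-contained proof gives the ratio in two cases: removal of a fixed number of elements, and insertion of elements that could already be covered at a weight not exceeding that of the enlarged set. Unless $P=NP$, no constant ratio is attainable for a general insertion of one element or for removal of unboundedly many.*

**Keywords:** *reoptimization, set covering, greedy algorithm, inapproximability.*

In reoptimization, an instance of a hard problem is given together with an optimal solution, and a slightly altered instance has to be solved. The question is how much the old solution improves the ratio attainable in polynomial time. For weighted set covering on $m$ elements, the greedy algorithm attains $\ln m+1$ with no such help [1], and this is asymptotically best possible unless $P=NP$ [2].

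The main result of Mikhailyuk [3] consists of four theorems. They assert the ratio $2-\frac1{\ln m+1}$ after one set gains an element (Theorem 1), gains $p$ elements (Theorem 2), loses an element (Theorem 3), or loses $p$ elements (Theorem 4), where $1<p<m$ is arbitrary. The result is still quoted as established [4].

**We do not prove this result in full strength, because doing so would prove $P=NP$.** We establish the following.

- Theorem 3 of [3] is true as stated, and Theorem 4 of [3] is true for every fixed $p$.
- Theorems 1 and 2 of [3] are true if the inserted elements can be covered in the old instance at a weight not exceeding that of the enlarged set.
- Without these restrictions, each of Theorems 1, 2, and 4 of [3] is equivalent to $P=NP$.
- For removal of one element, the ratio cannot be lowered to $2-\gamma/\ln m$ with a constant $\gamma>1$ unless $P=NP$.

All the positive statements follow from the greedy bound, which is proved below, and from one chain of inequalities. That chain replaces the two parallel computations of [3].

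The underlying scheme is known. Comparing a repaired old solution with an approximate completion of part of the new optimum is the method of Ausiello, Bonifaci, and Escoffier [5] for vertex cover, which [3] follows. Bilò, Widmayer, and Zych [6] (see also [7]) developed a general framework and applied it to set covering. They treated removal of a constant number of elements and insertion of an element into a set, and they also gave lower bounds. Our positive part streamlines this scheme and is not a new method. We know [6, 7] only from summaries, chiefly that in [4], so we claim no priority over them and cannot compare proofs line by line. Our reductions adapt constructions that Jansen, Mömke, and Schumacher [4, Lemmas 1, 4, 14, and 16] used for adding or removing a whole set or an element of the ground set.

## PRELIMINARY INFORMATION ON COVERS AND THE GREEDY ALGORITHM

**Definition 1.** An instance $\Pi(A,c)$ consists of a Boolean $m\times n$ matrix $A$, $m\le n$, and positive rational column weights $c_1,\dots,c_n$. A column is identified with the set of rows in which it has a 1. A *cover* is a collection $S$ of columns that together contain all rows. Its weight $c(S)=\sum_{k\in S}c_k$ is to be minimized. All instances are assumed to have a cover.

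**Definition 2.** The matrix $A_j^+(p)$ arises from $A$ by changing $p$ zeros of column $j$ to ones, and $A_j^-(p)$ arises by changing $p$ ones of column $j$ to zeros. A *reoptimization algorithm with ratio $r$* receives $A$, $c$, an optimal cover $S^*$ of $A$, and the changed matrix $A'$. In polynomial time it returns a cover of $A'$ of weight at most $rz$, where $z$ is the optimal value of $\Pi(A',c)$.

Polynomial time is also required in [3, Definition 3]; without it, every ratio $r\ge1$ is trivial. Throughout, $D$ is the set of the $p$ changed rows, and
$$\rho=\ln m+1.$$

Let $K$ be a collection of columns of $A'$. The greedy algorithm extends $K$ to a cover by repeatedly adding a column of least weight per newly covered row. Denote the added columns by $G(K)$. The following bound is classical [1].

**LEMMA 1.** *If the rows missed by $K$ can be covered at weight $y$, then $c(G(K))\le\rho y$.*

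**Proof.** While $u$ rows remain uncovered, some column of the given collection of weight $y$ costs at most $y/u$ per new row. Hence a greedy step that covers $t$ new rows costs at most $yt/u$. For the last step this is $y$. For every other step it is at most $y\ln\frac{u}{u-t}$, and these terms telescope to at most $y\ln m$. ∎

One outside result is needed, and only for the lower bounds.

**Hardness of set covering** [2, Corollary 1.5]. *For every $\alpha\in(0,1)$, it is NP-hard to approximate set covering with unit weights within $(1-\alpha)\ln N$, where $N$ is the size of the instance.*

The number $u$ of rows is at most $N$, and instances with bounded $u$ are solvable exactly in polynomial time. Thus, unless $P=NP$, no polynomial algorithm attains the ratio $(1-\alpha)\ln u$ for all large $u$. In particular, none attains a constant ratio.

## REOPTIMIZATION AFTER A CHANGE IN ONE COLUMN

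**LEMMA 2.** *Let $K$ be part of an optimal cover of $A'$, and let $T$ be a cover of $A'$ with $c(T)\le z+c(K)$. Then the lighter of the covers $T$ and $K\cup G(K)$ weighs at most $(2-1/\rho)z$.*

**Proof.** Write the lighter weight as $c(K)+x$. The hypothesis on $T$ gives $x\le z$. The rest of the optimal cover handles the rows missed by $K$, so Lemma 1 gives $x\le\rho(z-c(K))$. Therefore
$$c(K)+x\;\le\;\Bigl(z-\frac x\rho\Bigr)+x\;\le\;\Bigl(2-\frac1\rho\Bigr)z.\qquad∎$$

**THEOREM 1.** *Let $A'=A_j^+(p)$, with $p$ arbitrary. On instances in which $D$ can be covered in $A$ at weight at most $c_j$, there is a reoptimization algorithm with ratio $2-\frac1{\ln m+1}$. The condition always holds if $p=1$ and all weights are equal.*

**Proof.** Return the lighter of $S^*$ and $\{j\}\cup G(\{j\})$; both cover $A'$. Let $S'$ be an optimal cover of $A'$. If $j\notin S'$, then $S'$ also covers $A$, so $c(S^*)\le z$. If $j\in S'$, then $S'$ together with the assumed cover of $D$ covers $A$. Hence $c(S^*)\le z+c_j$, and Lemma 2 applies with $K=\{j\}$ and $T=S^*$. ∎

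**THEOREM 2.** *Let $A'=A_j^-(p)$. The ratio $2-\frac1{\ln m+1}$ is attained with at most $n^p$ runs of the greedy algorithm. Thus, for every fixed $p$, including $p=1$, there is a reoptimization algorithm with this ratio.*

**Proof.** Try all ways of choosing, for each row of $D$, a column of $A'$ that contains it. For each resulting collection $K$, form $S^*\cup K$ and $K\cup G(K)$. Both cover $A'$, since $S^*$ still covers the rows outside $D$. Return the lightest cover found.

Every cover of $A'$ covers $A$, so $c(S^*)\le z$. One of the collections $K$ lies in an optimal cover of $A'$. Lemma 2 applies to it with $T=S^*\cup K$. ∎

These arguments differ from those of [3] at three points.

1. For insertions, [3] uses $c(S^*)\le z$, which can fail by any factor. Take columns $\{1,2\}$ and $\{1\}$ of weights $M>1$ and $1$, and insert row 2 into the second. Then $c(S^*)=M$ and $z=1$.
2. For a deletion, inequality (4) of [3] is applied to a cheapest repairing column. Its justification requires that column to belong to an optimal cover, which is why we try every column.
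3. After $p>1$ deletions, one additional column need not repair $S^*$.

## LIMITS OF REOPTIMIZATION AFTER A CHANGE IN ONE COLUMN

In this section, $B$ is an arbitrary instance with unit weights and at least two rows and two columns. Its row set is $U$, with $u=|U|$, and its optimal value is $\tau$, so $1\le\tau\le u$. We build $A$ by adding rows and columns to $B$.

The condition $m\le n$ is met by appending copies of a column other than $j$. This changes no optimal value, and in any cover a copy can be replaced by its original.

**THEOREM 3.** *Unless $P=NP$, no reoptimization algorithm with a constant ratio exists in any of the following cases:*

*(a) $A'=A_j^+(p)$, for any fixed $p\ge1$;*

*(b) $A'=A_j^+(p)$, with $1<p<m$ part of the input and all weights equal to 1;*

*(c) $A'=A_j^-(p)$, with $1<p<m$ part of the input and all weights equal to 1.*

**Proof.** Suppose that an algorithm with ratio $r$ exists; we may take $r$ to be an integer. In each case, add to $B$ a new row $f$ and a column $j$ of weight 1, and proceed as follows.

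(a) Add a set $D$ of $p$ further rows, and put $j=\{f\}$. Add a column $h$ of weight $r(u+1)+1$ that contains all rows. Only $h$ meets $D$, so $S^*=\{h\}$ is optimal. The change inserts $D$ into $j$.

(b) Put $j=\{f\}$. Give each column of $B$ a new row of its own, and let $D$ be the set of these rows. Every column is needed, so the collection $S^*$ of all columns is optimal. The change inserts $D$ into $j$.

(c) Put $j=U\cup\{f\}$. Then $S^*=\{j\}$ is optimal. The change removes $D=U$ from $j$.

In each case, $j$ together with an optimal cover of $B$ covers $A'$. Hence $z\le\tau+1$, and the algorithm returns a cover of weight at most $r(\tau+1)$. In case (a), this weight is too small for the cover to contain $h$.

In $A'$, column $j$ contains no row of $U$. So $U$ is covered by at most $r(\tau+1)\le2r\tau$ columns of $B$. We have approximated an arbitrary instance $B$ within $2r$ in polynomial time, which implies $P=NP$. ∎

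**COROLLARY.** *Each of Theorems 1, 2, and 4 of [3], with $p$ arbitrary in the last two, is equivalent to $P=NP$. For Theorem 2 of [3], this remains so for every fixed $p>1$.*

**Proof.** The asserted ratio is below 2, so each statement implies $P=NP$ by Theorem 3. Conversely, if $P=NP$, then an optimal cover of $A'$ can be computed in polynomial time. ∎

Finally, even the term $1/\ln m$ in our Theorem 2 is asymptotically sharp.

**THEOREM 4.** *Let $\gamma>1$ be a constant. Unless $P=NP$, no reoptimization algorithm for $A'=A_j^-(1)$ has ratio $2-\gamma/\ln m$ for all sufficiently large $m$.*

**Proof.** Suppose that such an algorithm exists. Let $u$ be large, and put
$$m=u+1,\qquad \sigma=\frac{\ln m}{\gamma}\ge1,\qquad W=\lfloor\sigma\tau\rfloor+1.$$
Add to $B$ a row $f$, a column $j=U\cup\{f\}$ of weight $W$, and a column $k=\{f\}$ of weight $W-\tau>0$. A cover that avoids $j$ weighs at least $(W-\tau)+\tau=W$, so $S^*=\{j\}$ is optimal.

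Remove $f$ from $j$. Now every cover contains $k$, and $z=W$. The algorithm returns a cover of weight at most
$$\Bigl(2-\frac1\sigma\Bigr)W<2W-\tau.$$
Discarding $k$ leaves a cover of $U$ of weight less than $W$. It cannot contain $j$, so it consists of at most $W-1\le\sigma\tau$ columns of $B$.

The numbers $\tau$ and $W$ are unknown, but they are integers with $1\le\tau<W\le u^2+1$. Try all such pairs, stop each run at the algorithm's polynomial time bound, and keep the smallest valid cover of $B$ obtained. This approximates $B$ within $\sigma$. For $\alpha=\frac12(1-1/\gamma)$ and all large $u$, we have $\sigma\le(1-\alpha)\ln u$. Hence $P=NP$. ∎
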